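\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\title{Nested inversions for the resolvent of fractional powers: the optimal order at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an unbounded self-adjoint positive operator $\mathcal{L}$ and $0<\alpha<1$, quadrature rules approximate $(I+h\mathcal{L}^{\alpha})^{-1}$ with error $\exp(-\mathrm{const}\cdot q^{1/2})$ by means of $q$ independent inversions. We determine what is gained when inversions may be applied to linear combinations of earlier inverses. With $d$ parallel stages and one closing inversion, the least number of inversions that achieves a small tolerance $\varepsilon$ has exact order $d(\ln(1/\varepsilon))^{2/d}$. This holds for $1\le d\le\ln\ln(1/\varepsilon)$, with constants that depend only on $\alpha$, which need not be rational. The optimal rate at fixed depth is therefore $\exp(-\mathrm{const}\cdot q^{d/2})$. After its first stage our method uses only inversions and sums with nonnegative coefficients. As a consequence, relative perturbations in the operator order accumulate linearly in $d$, even if they do not commute with $\mathcal{L}$.
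\end{abstract}

\section{Introduction}

Let $\mathcal{L}$ be a self-adjoint operator in a Hilbert space $\mathcal{H}$, with spectrum in $[1,+\infty)$ and possibly unbounded. Each step of an implicit integrator for the fractional diffusion equation $U'=-\mathcal{L}^{\alpha}U+F$ calls for the operator
\begin{equation*}
\mathcal{R}_{h,\alpha}(\mathcal{L})=(I+h\mathcal{L}^{\alpha})^{-1},\qquad h>0,\quad 0<\alpha<1 .
\end{equation*}
The cost of approximating it is customarily measured by the number $q$ of inversions. Denich, Dolce and Novati \cite{DDN} apply balanced and truncated Gauss-Laguerre rules to the integral representation of Kato \cite{Kato}, and arrive at an error estimate of the form
\begin{equation*}
\exp\left(-\mathrm{const}\cdot q^{1/2}\right).
\end{equation*}
By a theorem of Stahl \cite{Stahl}, the exponent $1/2$ cannot be improved as long as only shifts of $\mathcal{L}$ are inverted. All those inversions belong to a single parallel stage. Here we ask how many inversions are needed when several stages are allowed.

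\begin{definition}\label{def}
A \emph{scheme of depth $d$} starts from $I$ and $\mathcal{L}$ and runs through $d$ stages. Each stage inverts finitely many linear combinations of the operators available before that stage. After the last stage one further linear combination may be inverted (the \emph{closing inversion}). The output is a linear combination of the available operators. The coefficients are complex numbers independent of $\mathcal{L}$.
\end{definition}

The output is $R(\mathcal{L})$ for a rational function $R$. We denote by $q_d(\varepsilon)$ the least total number of inversions in a scheme of depth $d$ such that
\begin{equation}\label{goal}
\Vert\mathcal{R}_{h,\alpha}(\mathcal{L})-R(\mathcal{L})\Vert_{\mathcal{H}\rightarrow\mathcal{H}}\le\varepsilon
\end{equation}
for every $\mathcal{L}$ as above. Our main result gives the order of this quantity for all $d$ at once.

\begin{theorem}\label{main}
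Let $0<\alpha<1$ and $h>0$. There are constants $C_\alpha$ and $\varepsilon_0=\varepsilon_0(\alpha,h)>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $d\ge1$, put $n=\ln(1/\varepsilon)$ and $m=\min\{d,\lceil\ln n\rceil\}$. Then
\begin{equation}\label{order}
\frac{1}{320}\,m\,n^{2/m}\le q_d(\varepsilon)\le C_\alpha\,m\,n^{2/m}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] The upper bound holds for all $\varepsilon\le1/3$ and all self-adjoint $\mathcal{L}\ge0$. It is attained by a scheme whose first stage evaluates quadrature rules with positive weights and whose later coefficients are all nonnegative.
\item[(ii)] The lower bound remains valid if the stages may also contain products and quotients, each counted as one inversion.
\item[(iii)] The bounds \eqref{order} also hold for the approximation of $\mathcal{L}^{-\alpha}$, $\mathcal{L}\ge I$, and there the closing inversion is not needed.
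\end{itemize}
\end{theorem}

Thus, at fixed depth, the best possible error decays like
\begin{equation*}
\exp\left(-\mathrm{const}\cdot q^{d/2}\right).
\end{equation*}
Two stages already give geometric convergence on an unbounded spectrum. The gain continues until $d$ is of order $\ln\ln(1/\varepsilon)$, where the convergence becomes doubly exponential, and then it stops. Because of the positivity in (i), the errors made in one stage are not amplified by the next (Theorem \ref{stab}). Positivity also carries the upper bound over to maximal accretive operators (Theorem \ref{accr}).

The method keeps a fixed number of trapezoidal rules for $\lambda^{\alpha}$, with a common step and staggered nodes. The reciprocal of a suitable positive combination of two of them is exactly a positive combination of two trapezoidal rules for $\lambda^{-\alpha}$, on new nodes. We show that, for $K=2,6,10,\dots$, one can assemble $O(K)$ such reciprocals into a complete staggered family whose step is $K$ times smaller. In this way the numbers of nodes multiply from stage to stage, whereas the numbers of inversions add.

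From the second stage on, the operators to be inverted are functions of $\mathcal{L}$ and are not sparse. The result therefore concerns computations in which operators are formed, as dense or compressed matrices. It does not reduce the number of sparse shifted solves applied to a vector.

Methods of depth one include the Pad\'e-type approximations of \cite{AN}, the sinc rule of \cite{BP} and the best uniform approximations of \cite{HLMM}. Nesting is well understood for $\alpha=1/2$, because Zolotarev functions are closed under composition. Nakatsukasa and Freund \cite{NF} and Gawlik \cite{G1} use this fact to replace many iterations by a few parallel stages, and their idea is the model for ours. For $\alpha=1/p$, Gawlik \cite{G2} constructs minimax iterations of any order, and Gawlik and Nakatsukasa \cite{GN} prove doubly exponential convergence on $[0,1]$ for the iteration of lowest order. Iterations made only of sums and inversions were studied by Anderson, Morley and Trapp \cite{AMT}; they lead to geometric means with equal weights, hence to rational exponents. All these constructions depend on the algebraic equation satisfied by the power. For a general real exponent, the algorithms for the logarithm and the exponential in \cite{BB,Ahrendt} give $O((\ln\ln(1/\varepsilon))^2)$ arithmetic operations on a fixed compact interval, with products, subtractions and unbounded depth. For irrational $\alpha$ we know of no earlier determination of the optimal order at a fixed depth $d\ge2$.

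The paper proceeds as follows. Section \ref{S2} constructs one stage of the method. Section \ref{S3} bounds the scalar error, and Section \ref{S4} proves Theorem \ref{main}. Section \ref{S5} draws the consequences of positivity. Section \ref{S6} gives an explicit version with six inversions per stage for $1/4<\alpha<3/4$.

\section{The nested trapezoidal method}\label{S2}

Throughout, $\alpha_*=\min\{\alpha,1-\alpha\}$. For $0<|\gamma|<1$ we write $\beta=\gamma-\lfloor\gamma\rfloor\in(0,1)$. The method uses $\gamma=\pm\alpha$, for which $\min\{\beta,1-\beta\}=\alpha_*$. We start from the representation
\begin{equation*}
x^{\gamma}=\frac{\sin(\pi\beta)}{\pi}\int_{-\infty}^{+\infty}e^{\beta s}\frac{x^{\lceil\gamma\rceil}}{x+e^{s}}\,ds,\qquad x>0 .
\end{equation*}
The trapezoidal rule with step $\omega>0$ and offset $a\in\mathbb{R}$ is
\begin{equation}\label{T}
T_{\gamma,\omega,a}(x)=\frac{\omega\sin(\pi\beta)}{\pi}\sum_{k\in\mathbb{Z}}t_k^{\beta}\,\frac{x^{\lceil\gamma\rceil}}{x+t_k},\qquad t_k=e^{(a+k)\omega}.
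\end{equation}
It is meromorphic in $\mathbb{C}\setminus\{0\}$, with simple poles at the points $-t_k$, and it depends on $a$ only modulo $1$. Directly from \eqref{T},
\begin{align}
T_{\gamma,\omega,a}(e^{\omega}x)&=e^{\gamma\omega}\,T_{\gamma,\omega,a}(x),\label{auto}\\
T_{\gamma,\omega/K,Kb}&=\frac1K\sum_{l=0}^{K-1}T_{\gamma,\omega,b+l/K},\qquad K=1,2,\dots\label{split}
\end{align}

\subsection{Poles and residues}

Fix $\omega>0$ and consider the theta function
\begin{equation}\label{theta}
\vartheta(v)=e^{\omega v(1-v)/2}\prod_{k=0}^{\infty}\left(1-e^{-\omega(k+v)}\right)\left(1-e^{-\omega(k+1-v)}\right).
\end{equation}
The product shows that $\vartheta(1-v)=\vartheta(v)$ and $\vartheta(v+1)=-\vartheta(v)$, so that $\vartheta$ is odd. Moreover $\vartheta>0$ on $(0,1)$ and $\vartheta'(0)>0$. The next identity comes from the classical partial fraction expansion of theta quotients, whose simplest case is a specialization of Ramanujan's ${}_1\psi_1$ sum (see \cite{GR}). We give a direct proof.

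\begin{lemma}\label{pair}
Let $0<|\gamma|<1$ and $b_1<a_1<b_2<a_2<b_1+1$. Denote the four gaps by
\begin{equation*}
g_1=a_1-b_1,\quad g_2=b_2-a_1,\quad g_3=a_2-b_2,\quad g_4=b_1+1-a_2,
\end{equation*}
and put $\vartheta_i=\vartheta(g_i)>0$. If $g_1+g_3=\beta$, then
\begin{multline}\label{id}
\left(\vartheta_1\vartheta_2\,T_{\gamma,\omega,a_1}+\vartheta_3\vartheta_4\,T_{\gamma,\omega,a_2}\right)
\left(\vartheta_1\vartheta_4\,T_{-\gamma,\omega,b_1}+\vartheta_2\vartheta_3\,T_{-\gamma,\omega,b_2}\right)\\
=D^2\,\vartheta(a_2-a_1)\,\vartheta(b_2-b_1),
\end{multline}
where $D=\vartheta'(0)\sin(\pi\beta)/\pi$.
\end{lemma}

\begin{proof}
If $\gamma<0$, then $T_{\gamma,\omega,a}=T_{\beta,\omega,a}/x$ and $T_{-\gamma,\omega,b}=xT_{-\beta,\omega,b}$. So it suffices to treat $\gamma=\beta$.

Let $f$ be holomorphic in $\mathbb{C}\setminus\{0\}$ with $f(e^{\omega}x)=e^{\pm\beta\omega}f(x)$. Its Laurent coefficients satisfy $f_k(e^{k\omega}-e^{\pm\beta\omega})=0$, and hence $f=0$. A meromorphic solution of this functional equation is therefore determined by its principal parts.

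Write $x=-e^{\omega v}$. As a function of $v$, the rule $T_{\pm\beta,\omega,a}$ has residue
\begin{equation}\label{res}
\pm\frac{\sin(\pi\beta)}{\pi}\,e^{\pm\beta\omega a}
\end{equation}
at $v=a$. Now let
\begin{equation*}
\Phi=e^{\beta\omega v}\,\frac{\vartheta(v-b_1)\,\vartheta(v-b_2)}{\vartheta(v-a_1)\,\vartheta(v-a_2)} .
\end{equation*}
Since $a_1+a_2-b_1-b_2=\beta$, the four exponential factors from \eqref{theta} combine with $e^{\beta\omega v}$ to give a constant. Hence $\Phi$ is a meromorphic function of $x\in\mathbb{C}\setminus\{0\}$, with simple poles at $-e^{(a_i+k)\omega}$ and simple zeros at $-e^{(b_i+k)\omega}$, $k\in\mathbb{Z}$. It satisfies \eqref{auto} with exponent $\beta$, and $1/\Phi$ does so with exponent $-\beta$.

The residues of $\Phi$ at $v=a_1$ and $v=a_2$ are
\begin{equation*}
\frac{e^{\beta\omega a_1}\vartheta_1\vartheta_2}{\vartheta'(0)\vartheta(a_2-a_1)},\qquad
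\frac{e^{\beta\omega a_2}\vartheta_3\vartheta_4}{\vartheta'(0)\vartheta(a_2-a_1)},
\end{equation*}
and those of $1/\Phi$ at $v=b_1$ and $v=b_2$ are
\begin{equation*}
-\frac{e^{-\beta\omega b_1}\vartheta_1\vartheta_4}{\vartheta'(0)\vartheta(b_2-b_1)},\qquad
-\frac{e^{-\beta\omega b_2}\vartheta_2\vartheta_3}{\vartheta'(0)\vartheta(b_2-b_1)} .
\end{equation*}
The functional equation determines the residues at the other poles. Comparing with \eqref{res}, we find that the first factor in \eqref{id} equals $D\vartheta(a_2-a_1)\Phi$ and the second equals $D\vartheta(b_2-b_1)/\Phi$.
\end{proof}

\subsection{Balancing the weights}

By \eqref{id}, one inversion produces two rules with the weights $\vartheta_1\vartheta_4$ and $\vartheta_2\vartheta_3$.In \eqref{split} all the weights are equal. To obtain equal weights without subtracting, we need one configuration with $\vartheta_1\vartheta_4\le\vartheta_2\vartheta_3$ and one with the opposite inequality. They must be available from a grid of offsets whose size does not depend on $\omega$. This uniformity comes from the following fact.

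\begin{lemma}\label{concave}
For every $\omega>0$ there is an increasing concave function $\Psi$ on $(0,1/4]$ such that $\ln\vartheta(v)=\Psi(v(1-v))$ for $0<v<1$.
\end{lemma}

\begin{proof}
Let $f=\ln\vartheta$. The symmetry $f(1-v)=f(v)$ defines $\Psi$ and gives $f'(1/2)=0$. By \eqref{theta},
\begin{equation*}
-f''(v)=\omega+\sum_{k\in\mathbb{Z}}\frac{\omega^2}{4\sinh^2(\omega(v+k)/2)} .
\end{equation*}
On $(0,1)$ this function is positive, convex and symmetric about $1/2$, so it is nonincreasing on $(0,1/2]$. For $v<1/2$, the derivative $\Psi'(v(1-v))=f'(v)/(1-2v)$ is half the mean value of $-f''$ over $[v,1/2]$. It is therefore positive and nonincreasing in $v$.
\end{proof}

\begin{lemma}\label{balance}
Let $\beta,\delta\in(0,1)$ and let $r$ be an integer with
\begin{equation*}
\min\{\beta,1-\beta\}\cdot\min\{\delta,1-\delta\}\ge 1/r>0 .
\end{equation*}
For $g\in\mathbb{R}$ put
\begin{equation}\label{table}
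\begin{pmatrix}g_1&g_2\\ g_3&g_4\end{pmatrix}=\begin{pmatrix}g&\delta-g\\ \beta-g&1-\beta-\delta+g\end{pmatrix},\qquad\vartheta_i=\vartheta(g_i).
\end{equation}
Then every coset of $r^{-1}\mathbb{Z}$ in $\mathbb{R}$ contains a value $g$ for which all $g_i$ are positive and $\vartheta_1\vartheta_4\le\vartheta_2\vartheta_3$. It also contains one for which all $g_i$ are positive and $\vartheta_1\vartheta_4\ge\vartheta_2\vartheta_3$.
\end{lemma}

\begin{proof}
The array \eqref{table} has row sums $\delta,1-\delta$ and column sums $\beta,1-\beta$. When $g$ runs through a coset of $r^{-1}\mathbb{Z}$, so does each entry. Exchanging the rows or the columns exchanges the two products, and transposing preserves them. We may therefore assume $\beta\le\delta\le1/2$. The intervals $(0,\beta\delta]$ and $[\beta/2,\beta)$ then have length at least $1/r$, so each meets every coset. On both intervals all $g_i$ are positive. Put $w_i=g_i(1-g_i)$.

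Let $0<g\le\beta\delta$. Then $g_1\le g_3\le g_2\le1/2$, whence $w_1\le w_3\le w_2$. Since the $g_i$ add up to $1$,
\begin{equation*}
w_1+w_4-w_2-w_3=2(g_1g_4-g_2g_3)=2(g-\beta\delta)\le0 .
\end{equation*}
We claim that $\Psi(w_4)-\Psi(w_2)\le\Psi(w_3)-\Psi(w_1)$, which means $\vartheta_1\vartheta_4\le\vartheta_2\vartheta_3$. If $w_4\le w_2$, this follows from the monotonicity of $\Psi$. Otherwise $[w_2,w_4]$ lies to the right of $[w_1,w_3]$ and is not longer, so it follows from monotonicity and concavity.

Let $\beta/2\le g<\beta$. Then $g_3\le g_1<1/2$, so $w_1\ge w_3$. Also $g_4-g_2=(1-2\delta)+(2g-\beta)\ge0$ and $g_2+g_4<1$, so $w_4\ge w_2$. Hence $\vartheta_1\vartheta_4\ge\vartheta_2\vartheta_3$.
\end{proof}

\subsection{One stage}

From now on $r$ is the smallest power of two with $r\ge4/\alpha_*$. For $\gamma=\pm\alpha$ we call the $r$ rules
\begin{equation*}
T_{\gamma,\omega,a+i/r},\qquad i=0,\dots,r-1,
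\end{equation*}
a \emph{family} with exponent $\gamma$, step $\omega$ and offset $a$.

\begin{proposition}\label{stage}
Let $K\equiv2\pmod4$ be a positive integer and let a family with exponent $\gamma$, step $\omega$ and offset $a$ be given. Each member of the family with exponent $-\gamma$, step $\omega/K$ and offset $a'=K(a-\beta/2)$ is a combination, with nonnegative coefficients, of at most $K$ functions
\begin{equation*}
(cT+c'T')^{-1},
\end{equation*}
where $c,c'>0$ and $T,T'$ belong to the given family.
\end{proposition}

\begin{proof}
For $j=0,\dots,r-1$ let $b=a-\beta/2+j/(2r)$, so that $Kb=a'+j(K/2)/r$. Since $K/2$ is odd, it is coprime to $r$. The rules $T_{-\gamma,\omega/K,Kb}$ thus run through the new family. Fix $j$. By \eqref{split} we have to represent the sum of the rules $T_{-\gamma,\omega,b+y}$ over $y\in K^{-1}\mathbb{Z}/\mathbb{Z}$.

We first group these points in pairs. Let $\Vert y\Vert$ be the distance from $y$ to $\mathbb{Z}$, and set
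\begin{equation*}
y^*=\begin{cases}-y&\text{if }\Vert2y\Vert\ge1/4,\\ 1/2-y&\text{if }\Vert2y\Vert<1/4.\end{cases}
\end{equation*}
As $K$ is even and $\Vert2y^*\Vert=\Vert2y\Vert$, this is an involution of $K^{-1}\mathbb{Z}/\mathbb{Z}$. In both cases $\Vert y-y^*\Vert\ge1/4$, so there are exactly $K/2$ pairs.

For a given pair, choose real numbers $b_1\equiv b+y$ and $b_2\equiv b+y^*$ modulo $1$ with $\delta=b_2-b_1\in[1/4,3/4]$. Since $y+y^*$ is $0$ or $1/2$ modulo $1$ and $r$ is even,
\begin{equation}\label{abel}
b_1+b_2+\beta\in2a+r^{-1}\mathbb{Z}.
\end{equation}
Lemma \ref{balance} applies because $\alpha_*/4\ge1/r$. We use it for the coset $a-b_1+r^{-1}\mathbb{Z}$. For either of the two values $g$ that it provides, put
\begin{equation*}
a_1=b_1+g,\qquad a_2=b_2+\beta-g .
\end{equation*}
Then $a_1\in a+r^{-1}\mathbb{Z}$, and by \eqref{abel} the same holds for $a_2$. The gaps between $b_1,a_1,b_2,a_2,b_1+1$ are the entries of \eqref{table}, so Lemma \ref{pair} applies. It shows that
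\begin{equation*}
\vartheta_1\vartheta_4\,T_{-\gamma,\omega,b_1}+\vartheta_2\vartheta_3\,T_{-\gamma,\omega,b_2}
\end{equation*}
has the form $(cT+c'T')^{-1}$ required in the statement.

The two vectors $(\vartheta_1\vartheta_4,\vartheta_2\vartheta_3)$ obtained in this way have positive entries and lie on opposite sides of the diagonal, or on it. Hence $(1,1)$ is a nonnegative combination of them. So $T_{-\gamma,\omega,b_1}+T_{-\gamma,\omega,b_2}$ is a nonnegative combination of two reciprocals. Summing over the $K/2$ pairs completes the proof.
\end{proof}

Proposition \ref{stage} defines a map that sends $r$ positive numbers, or $r$ positive invertible operators, to $r$ others. It costs at most $rK$ independent inversions. We call it a \emph{refinement}.

\section{Error estimates in the scalar case}\label{S3}

The rules \eqref{T} have infinitely many nodes. We truncate them in the first stage only, and then apply the refinements with unchanged coefficients.

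Let $\mathcal{D}$ and $\mathcal{I}$ be the classes of finite sums
\begin{equation*}
c+\sum_j\frac{w_j}{x+t_j}\qquad\text{and}\qquad c+\sum_j\frac{w_jx}{x+t_j},\qquad c,w_j,t_j>0,
\end{equation*}
respectively. On $[0,+\infty)$ these functions lie between two positive constants. Those in $\mathcal{D}$ are nonincreasing and those in $\mathcal{I}$ are nondecreasing. Each class is closed under sums and positive multiples, and taking reciprocals exchanges them.

To see the last point, let $f\in\mathcal{D}$. It decreases between its poles and has one simple zero $-z_j$ to the left of each pole. Therefore
\begin{equation*}
\frac{1}{f(x)}=\frac1c-\sum_j\frac{u_j}{x+z_j}=\frac{1}{f(0)}+\sum_j\frac{u_j}{z_j}\,\frac{x}{x+z_j},\qquad u_j>0 .
\end{equation*}
The substitution $x\mapsto1/x$, which also exchanges the classes, gives the converse.

\begin{proposition}\label{scalar}
Let $\gamma=\pm\alpha$, $\nu\ge3$, $\ell>0$ and
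\begin{equation}\label{Y}
Y=\ell+\frac{\nu+\ln(4/\alpha_*)}{\alpha_*}.
\end{equation}
Let $d\ge1$, and let $K\equiv2\pmod4$ be a positive integer with $K^d\ge\nu Y/\pi^2$. Then there is a scheme of depth $d$, with at most $r(dK+r)$ inversions and no closing inversion, whose output $S$ satisfies
\begin{equation}\label{rel}
\left|\ln\frac{S(x)}{x^{\gamma}}\right|\le7e^{-\nu}\qquad\text{for }e^{-\ell}\le x\le e^{\ell}.
\end{equation}
Moreover $S\in\mathcal{I}$ if $\gamma>0$, and $S\in\mathcal{D}$ if $\gamma<0$.
\end{proposition}

\begin{proof}
For $x>0$, any rule with exponent $\gamma'=\pm\alpha$ and $\beta=\gamma'-\lfloor\gamma'\rfloor$ can be written as
\begin{equation}\label{phi}
T_{\gamma',\omega,a}(x)=x^{\gamma'}\,\frac{\omega\sin(\pi\beta)}{\pi}\sum_{k\in\mathbb{Z}}\varphi(y_k),\qquad\varphi(y)=\frac{e^{\beta y}}{1+e^{y}},
\end{equation}
where $y_k=\ln(t_k/x)$. Note that $\frac12e^{-|y|}\le\varphi(y)\le e^{-\alpha_*|y|}$.

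\emph{The first stage.} Take the family with exponent $(-1)^{d-1}\gamma$, offset $0$ and step
\begin{equation*}
\omega=2\pi^2K^{d-1}/\nu .
\end{equation*}
In each rule retain the nodes with $|\ln t_k|\le M:=Y+\omega/\alpha_*$. Their number is at most
\begin{equation}\label{count}
\frac{2M}{\omega}+1=\frac{\nu Y}{\pi^2K^{d-1}}+\frac{2}{\alpha_*}+1\le K+\frac{2}{\alpha_*}+1\le K+r .
\end{equation}
Each node costs one inversion, since $x/(x+t)=1-t/(x+t)$.

Let $|\ln x|\le\ell$. The terms with $y_k\ge0$ show that the series in \eqref{phi} is at least $e^{-\omega}/(2(1-e^{-\omega}))$. The omitted terms have $|y_k|>M-\ell$, so their sum is at most
\begin{equation*}
\frac{2e^{-\alpha_*(M-\ell)}}{1-e^{-\alpha_*\omega}}\le\frac{2e^{-\alpha_*(M-\ell)}}{\alpha_*(1-e^{-\omega})} .
\end{equation*}
The omitted fraction of the rule is therefore at most $(4/\alpha_*)e^{\omega-\alpha_*(M-\ell)}=e^{-\nu}$.

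To each truncated rule we add the positive constant $e^{-\nu}\min_{|\ln x|\le\ell}T(x)$, where $T$ is the complete rule. The resulting function $\widetilde T$ belongs to $\mathcal{I}$ if the exponent is positive and to $\mathcal{D}$ if it is negative. For $|\ln x|\le\ell$ it satisfies $|\widetilde T/T-1|\le e^{-\nu}$, and hence
\begin{equation}\label{first}
|\ln(\widetilde T/T)|\le-\ln(1-e^{-\nu}).
\end{equation}

\emph{The other stages.} Apply $d-1$ refinements to the functions $\widetilde T$, and let $S$ be any one of the final $r$ functions. The total number of inversions is at most $r(K+r)+(d-1)rK$. Each refinement exchanges $\mathcal{I}$ and $\mathcal{D}$, so $S$ lies in the stated class.

A bound on the modulus of the logarithm of a ratio is preserved by nonnegative combinations and by reciprocals. Thus \eqref{first} propagates through all the stages. By Proposition \ref{stage}, it holds at the end for $S$ and a complete rule $T$ with exponent $\gamma$ and step $2\pi^2/\nu$.

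\emph{The last rule.} We have $\int_{\mathbb{R}}\varphi(y)e^{i\xi y}dy=\pi/\sin(\pi(\beta+i\xi))$ and $|\sin(\pi(\beta+i\xi))|\ge\sinh(\pi|\xi|)$. Poisson's summation formula in \eqref{phi} then gives
\begin{equation*}
\left|\frac{T(x)}{x^{\gamma}}-1\right|\le2\sum_{l=1}^{\infty}\frac{1}{\sinh(\nu l)}\le5e^{-\nu},\qquad x>0 .
\end{equation*}
Finally, $-\ln(1-e^{-\nu})-\ln(1-5e^{-\nu})\le7e^{-\nu}$ for $\nu\ge3$, which proves \eqref{rel}.
\end{proof}

\section{Error estimates for the operator}\label{S4}

We now prove Theorem \ref{main}. By the spectral theorem, the error of a scheme is bounded by the supremum of its scalar error over the spectrum. Conversely, the choice $\mathcal{L}=\lambda I$ shows that \eqref{goal} implies the scalar bound for every $\lambda\ge1$.

\subsection{The upper bound}\label{upper}

Let $\varepsilon\le1/3$, and set
\begin{equation}\label{param}
\nu=\ln(9/\varepsilon)\in[3,3n],\qquad\ell=\nu/\alpha .
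\end{equation}
Then $\nu Y/\pi^2\le c_\alpha n^2$ for some $c_\alpha\ge1$. We apply Proposition \ref{scalar} with depth $m\le d$, leaving the remaining stages empty, and with the least admissible $K$. Since $K\le c_\alpha n^{2/m}+4$, the number of inversions, a closing one included, is at most
\begin{equation*}
r(mK+r)+1\le C_\alpha\,m\,n^{2/m}.
\end{equation*}

For the resolvent take $\gamma=\alpha$ and
\begin{equation}\label{R}
R(\lambda)=\frac{1}{1+S(x)},\qquad x=h^{1/\alpha}\lambda .
\end{equation}
The function $y\mapsto(1+e^{y})^{-1}$ has Lipschitz constant $1/4$. By \eqref{rel}, the error is at most $2e^{-\nu}$ for $|\ln x|\le\ell$. Outside this range we use that $R$ and $\mathcal{R}_{h,\alpha}$ are nonincreasing, with values in $[0,1]$. For $x\ge e^{\ell}$ both lie in $[0,3e^{-\nu}]$, and for $0\le x\le e^{-\ell}$ both lie in $[1-3e^{-\nu},1]$. Hence
\begin{equation}\label{unif}
\sup_{\lambda\ge0}|\mathcal{R}_{h,\alpha}(\lambda)-R(\lambda)|\le3e^{-\nu}\le\varepsilon .
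\end{equation}
All the inversions exist for every self-adjoint $\mathcal{L}\ge0$. Indeed, the first stage inverts positive shifts of $h^{1/\alpha}\mathcal{L}$, and the later ones invert functions in $\mathcal{I}\cup\mathcal{D}$. This proves the upper bound in \eqref{order} and statement (i).

For $\mathcal{L}^{-\alpha}$ take $\gamma=-\alpha$ and the output $S(\mathcal{L})$. On $[1,e^{\ell}]$ the error is at most $\exp(7e^{-\nu})-1\le9e^{-\nu}=\varepsilon$. For $\lambda\ge e^{\ell}$, both $S(\lambda)$ and $\lambda^{-\alpha}$ lie in $[0,2e^{-\nu}]$ by monotonicity. This is the upper bound in (iii).

\subsection{The lower bound}\label{lower}

We combine the usual degree argument with Stahl's theorem. Suppose that, before some stage, all available functions have the form $P/Q$, with a common $Q$ and $\deg P,\deg Q\le N$. Initially $N=1$.

Let the stage consist of $k$ operations. Their results have the form $Q/P_j$ for an inversion, $P_j/P_j'$ for a quotient, and $P_jP_j'/Q^2$ for a product. Let $Q_j$ be $P_j$, $P_j'$ or $Q$, respectively. All old and new functions can then be written over the denominator $QQ_1\cdots Q_k$, with numerators and denominator of degree at most $(k+1)N$.

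Consider a scheme of depth $d$ with $q$ operations in all, $k_j$ of them in stage $j$. Including the closing inversion, we obtain
\begin{equation}\label{deg}
\deg R\le2\prod_{j=1}^{d}(1+k_j)\le2\left(1+\frac qd\right)^{d},\qquad\text{and also}\qquad\deg R\le2^{q}.
\end{equation}
Replacing $R$ by its real part on the real axis does not increase the error, and it at most doubles the degree. Let $N$ be the degree after this replacement.

Let $E_N$ be the error of best uniform approximation of $t^{\alpha}$ on $[0,1]$ by real rational functions of type $(N,N)$. Stahl \cite{Stahl} proved that
\begin{equation*}
\lim_{N\to\infty}e^{2\pi\sqrt{\alpha N}}E_N=4^{1+\alpha}\sin(\pi\alpha).
\end{equation*}
In particular $E_N\ge c'_\alpha e^{-2\pi\sqrt{\alpha N}}$ for all $N$, with $c'_\alpha>0$.

Put $t=1/\lambda$. An approximation of $\lambda^{-\alpha}$ on $[1,+\infty)$ is an approximation of $t^{\alpha}$ on $[0,1]$ of the same degree. For the resolvent, $f=\mathcal{R}_{h,\alpha}(\lambda)$ lies in $[0,1/(1+h)]$ and $t^{\alpha}=hf/(1-f)$. So, for small $\varepsilon$, the function $hR/(1-R)$ approximates $t^{\alpha}$ with error at most $\mathrm{const}(h)\cdot\varepsilon$. Since $4\pi^2\alpha<40$, in both cases
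\begin{equation}\label{N}
N\ge n^2/40\qquad\text{for }\varepsilon\le\varepsilon_0(\alpha,h).
\end{equation}
Together with \eqref{deg}, this gives $(1+q/d)^d\ge n^2/160$.

We decrease $\varepsilon_0$ so that $e^{\lceil\ln n\rceil}\le n^2/160$. If $d\le\lceil\ln n\rceil$, then $(n^2/160)^{1/d}\ge2$, and therefore
\begin{equation*}
q\ge d\left(\left(\frac{n^2}{160}\right)^{1/d}-1\right)\ge\frac d2\left(\frac{n^2}{160}\right)^{1/d}\ge\frac{d\,n^{2/d}}{320}.
\end{equation*}
If $d>\lceil\ln n\rceil=m$, then $e^{q}\ge(1+q/d)^d\ge e^m$, so that $q\ge m\ge e^{-2}m\,n^{2/m}$. This completes the proof of Theorem \ref{main}. \qed

\section{Consequences of positivity}\label{S5}

In practice the inversions are inexact, owing to rounding or compression, and the computed operators no longer commute. For bounded, positive, boundedly invertible operators we write $A\approx_\tau B$ if
\begin{equation*}
e^{-\tau}B\le A\le e^{\tau}B,
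\end{equation*}
that is, if their distance in the metric of Thompson \cite{Thompson} is at most $\tau$.

\begin{theorem}\label{stab}
Let $\mathcal{L}\ge0$ be self-adjoint, and consider the scheme \eqref{R} with $m$ stages and tolerance $\varepsilon\le1/3$. Assume that the $r$ outputs of the first stage are computed up to $\approx_\tau$. Assume also that each later linear combination and each later inversion returns an operator that is $\approx_\tau$ the exact result of that operation on the computed data. Then the computed output $\widehat R$ satisfies $\widehat R\approx_{3m\tau}R(\mathcal{L})$, and
\begin{equation*}
\Vert\mathcal{R}_{h,\alpha}(\mathcal{L})-\widehat R\Vert_{\mathcal{H}\rightarrow\mathcal{H}}\le\varepsilon+e^{3m\tau}-1 .
\end{equation*}
\end{theorem}

\begin{proof}
If $A_i\approx_\eta B_i$ and the coefficients $c_i\ge0$ are not all zero, then $\sum c_iA_i\approx_\eta\sum c_iB_i$. Inversion reverses the operator order, so $A\approx_\eta B$ implies $A^{-1}\approx_\eta B^{-1}$. Finally, $A\approx_\tau B\approx_\eta C$ implies $A\approx_{\tau+\eta}C$. None of these facts requires commutativity.

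A refinement consists of a layer of combinations, a layer of inversions and another layer of combinations. It therefore adds at most $3\tau$ to the distance. The closing step adds $2\tau$, and the total is $\tau+3(m-1)\tau+2\tau=3m\tau$. The norm bound follows from $0\le R(\mathcal{L})\le I$ and \eqref{unif}.
\end{proof}

\begin{remark}
If $\mathcal{L}$ is a positive definite matrix, no matrix inverted by the exact scheme has a larger condition number than $\mathcal{L}$. Indeed, $|\ln f(x)-\ln f(y)|\le|\ln x-\ln y|$ for $f\in\mathcal{I}\cup\mathcal{D}$ and for $f(x)=x+t$ with $t>0$.
\end{remark}

The function $R$ in \eqref{R} belongs to $\mathcal{D}$. It is thus itself a quadrature rule with positive weights, although its nodes are never computed. In particular, $R(\mathcal{L})$ preserves the positivity of functions whenever all the operators $(\mathcal{L}+tI)^{-1}$, $t>0$, do. The same observation allows us to drop self-adjointness.

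\begin{theorem}\label{accr}
Let $\mathcal{L}$ be maximal accretive in $\mathcal{H}$ and let $\varepsilon\le1/3$. Then the scheme \eqref{R} is well defined and
\begin{equation*}
\Vert\mathcal{R}_{h,\alpha}(\mathcal{L})-R(\mathcal{L})\Vert_{\mathcal{H}\rightarrow\mathcal{H}}\le2\varepsilon^{1/3}.
\end{equation*}
Hence \eqref{order} also holds for the class of maximal accretive operators, with a larger $C_\alpha$.
\end{theorem}

\begin{proof}
Functions in $\mathcal{I}\cup\mathcal{D}$ are finite and nonzero at infinity, and their poles and zeros lie in $(-\infty,0)$. So all the inversions exist.

Both $R$ and $\mathcal{R}_{h,\alpha}$ have the form $c+\int_{(0,+\infty)}t(\lambda+t)^{-1}d\mu(t)$, with $c\ge0$, $\mu\ge0$ and $c+\mu(0,+\infty)\le1$. For $R$ this holds because $R\in\mathcal{D}$ and $R(0)\le1$. For $\mathcal{R}_{h,\alpha}$ it is the formula of \cite{Kato}, which is also valid with $\mathcal{L}$ in place of $\lambda$.

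For $|\arg\lambda|\le3\pi/4$ we have $|t/(\lambda+t)|\le\sqrt2$, so the difference of the two functions is at most $2\sqrt2$ in that sector. On the positive axis it is at most $\varepsilon$, by \eqref{unif}. The three lines theorem in the variable $\ln\lambda$ bounds it by $\varepsilon^{1/3}(2\sqrt2)^{2/3}=2\varepsilon^{1/3}$ for $\mathfrak{Re}\,\lambda\ge0$.

Von Neumann's inequality states that $\Vert f(\mathcal{L})\Vert\le\sup_{\mathfrak{Re}\,\lambda\ge0}|f(\lambda)|$ for rational $f$ bounded on this half-plane (see \cite[Chapter 7]{Haase}). It applies to Riemann sums of the integral and passes to the limit, which gives the estimate. For the last assertion, run the scheme with tolerance $(\varepsilon/2)^3$ and the same $m$. The lower bound is inherited from the self-adjoint case.
\end{proof}

\section{An approach with six inversions per stage}\label{S6}

The constants of Section \ref{S2} serve all $K$ at once. For $K=2$ and $1/4<\alpha<3/4$, four rules are enough and the refinement takes a simple form. Let
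\begin{equation*}
X_i=T_{\gamma,\omega,a+i/4},\qquad X_j'=T_{-\gamma,\omega/2,2a-\beta+j/4},\qquad i,j=0,\dots,3 .
\end{equation*}
By \eqref{split}, $2X'_j$ is the sum of the two rules with exponent $-\gamma$, step $\omega$ and offsets $b_1=a-\beta/2+j/8$ and $b_2=b_1+1/2$.

For even $j$ we use Lemma \ref{pair} with $g_1=g_3=\beta/2$ and $g_2=g_4=(1-\beta)/2$. The two weights are then already equal. For odd $j$ we use the gaps
\begin{equation*}
g_1=\frac\beta2-\frac18,\quad g_2=\frac{1-\beta}{2}+\frac18,\quad g_3=\frac\beta2+\frac18,\quad g_4=\frac{1-\beta}{2}-\frac18,
\end{equation*}
which are positive because $1/4<\beta<3/4$. We then add the same configuration translated by $1/2$, in which the two weights are exchanged. With $\vartheta_i=\vartheta(g_i)$ for these last gaps, $p=\vartheta_1\vartheta_2$ and $p'=\vartheta_3\vartheta_4$, the result is
\begin{equation}\label{six}
\begin{aligned}
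X_0'&=u\,(X_0+X_2)^{-1},\\
X_1'&=u'\left[(pX_0+p'X_3)^{-1}+(pX_2+p'X_1)^{-1}\right],\\
X_2'&=u\,(X_1+X_3)^{-1},\\
X_3'&=u'\left[(pX_1+p'X_0)^{-1}+(pX_3+p'X_2)^{-1}\right],
\end{aligned}
\end{equation}
where
\begin{equation*}
u=\frac{D^2\,\vartheta(1/2)^2}{2\,\vartheta(\beta/2)^2\,\vartheta((1-\beta)/2)^2},\qquad
u'=\frac{D^2\,\vartheta(1/4)\,\vartheta(1/2)}{2(\vartheta_1\vartheta_4+\vartheta_2\vartheta_3)} .
\end{equation*}
The coefficients are positive and do not depend on $a$. One may regard \eqref{six} as a counterpart, for a real weight $\alpha$, of the arithmetic-harmonic iteration for the square root.

\begin{algorithm}[Nested trapezoidal method, $1/4<\alpha<3/4$]\label{alg}
Input $\alpha$, $h$, $\mathcal{L}$ and $\varepsilon\le1/3$.
\begin{enumerate}
\item Compute $\nu$, $\ell$, $Y$ from \eqref{param} and \eqref{Y}. Set $d=\lceil\log_2(\nu Y/\pi^2)\rceil$, $\gamma=(-1)^{d-1}\alpha$ and $\omega=2^{d}\pi^2/\nu$.
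\item For $i=0,\dots,3$, let $X_i=\widetilde T(h^{1/\alpha}\mathcal{L})$, where $\widetilde T$ is obtained from $T_{\gamma,\omega,i/4}$ as in the proof of Proposition \ref{scalar}.
\item Repeat $d-1$ times: apply \eqref{six} with the current $\gamma$ and $\omega$, then replace $\gamma$ by $-\gamma$ and $\omega$ by $\omega/2$.
\item Return $(I+X_0)^{-1}$.
\end{enumerate}
\end{algorithm}

The proofs in Sections \ref{S3}, \ref{upper} and \ref{S5} apply to this refinement without change. So the output satisfies \eqref{goal} for every self-adjoint $\mathcal{L}\ge0$, and Theorems \ref{stab} and \ref{accr} hold for it.

Since $\alpha_*>1/4$, the bound $K+2/\alpha_*+1$ in \eqref{count} shows that each initial rule has at most $10$ nodes. Moreover $Y\le12\nu$, so that $d-1\le2\log_2\nu+0.3$. Algorithm \ref{alg} thus uses at most
\begin{equation*}
40+6(d-1)+1\le12\log_2\ln(9/\varepsilon)+43
\end{equation*}
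inversions. In comparison, \eqref{deg} and \eqref{N} show that, for $\varepsilon\le\varepsilon_0$, a scheme of any depth needs at least $2\log_2\ln(1/\varepsilon)-7$.

\section{Conclusions}

We have determined, up to a factor that depends only on $\alpha$, the number of inversions needed for $\mathcal{R}_{h,\alpha}(\mathcal{L})$ and $\mathcal{L}^{-\alpha}$ at every depth, for small tolerances and uniformly over unbounded spectra. The rate $\exp(-\mathrm{const}\cdot q^{1/2})$ of quadrature methods is the first member of the scale $\exp(-\mathrm{const}\cdot q^{d/2})$. Every member is attained by a scheme that, after its first stage, only adds and inverts positive operators.

The results are asymptotic, and we make no claim about running times at ordinary tolerances. We have not optimized $C_\alpha$, and our value grows without bound as $\alpha$ tends to $0$ or $1$. Two further questions remain open: whether the closing inversion can be dropped for the resolvent at fixed depth $d\ge2$, and what the optimal order is at fixed depth on a fixed bounded spectrum.

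\begin{thebibliography}{99}

\bibitem{AN} L. Aceto and P. Novati, \emph{Pad\'e-type approximations to the resolvent of fractional powers of operators}, arXiv:1905.06745, 2019.

\bibitem{Ahrendt} T. Ahrendt, \emph{Fast computations of the exponential function}, in STACS 99, Lecture Notes in Comput. Sci. 1563, Springer, 1999.

\bibitem{AMT} W. N. Anderson, T. D. Morley and G. E. Trapp, \emph{Symmetric function means of positive operators}, Linear Algebra Appl. 60 (1984), 129--143.

\bibitem{BP} A. Bonito and J. E. Pasciak, \emph{Numerical approximation of fractional powers of elliptic operators}, Math. Comp. 84 (2015), 2083--2110.

\bibitem{BB} J. M. Borwein and P. B. Borwein, \emph{On the complexity of familiar functions and numbers}, SIAM Rev. 30 (1988), 589--601.

\bibitem{DDN} E. Denich, L. G. Dolce and P. Novati, \emph{A Gauss Laguerre approach for the resolvent of fractional powers}, arXiv:2210.11076, 2022.

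\bibitem{GR} G. Gasper and M. Rahman, \emph{Basic Hypergeometric Series}, 2nd ed., Cambridge University Press, 2004.

\bibitem{G1} E. S. Gawlik, \emph{Zolotarev iterations for the matrix square root}, SIAM J. Matrix Anal. Appl. 40 (2019), 696--719.

\bibitem{G2} E. S. Gawlik, \emph{Rational minimax iterations for computing the matrix $p$th root}, arXiv:1903.06268, 2019.

\bibitem{GN} E. S. Gawlik and Y. Nakatsukasa, \emph{Approximating the $p$th root by composite rational functions}, arXiv:1906.11326, 2019.

\bibitem{Haase} M. Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, 2006.

\bibitem{HLMM} S. Harizanov, R. Lazarov, S. Margenov and P. Marinov, \emph{The best uniform rational approximation: applications to solving equations involving fractional powers of elliptic operators}, arXiv:1910.13865, 2019.

\bibitem{Kato} T. Kato, \emph{Note on fractional powers of linear operators}, Proc. Japan Acad. 36 (1960), 94--96.

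\bibitem{NF} Y. Nakatsukasa and R. W. Freund, \emph{Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions}, SIAM Rev. 58 (2016), 461--493.

\bibitem{Stahl} H. R. Stahl, \emph{Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math. 190 (2003), 241--306.

\bibitem{Thompson} A. C. Thompson, \emph{On certain contraction mappings in a partially ordered vector space}, Proc. Amer. Math. Soc. 14 (1963), 438--443.

\end{thebibliography}

\end{document}
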